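# Hyperplane Queries on Random Points Are as Hard as the Worst Case, with Limits on Large-Scale Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether any data structure can find points near a query hyperplane faster than random sampling does. Assuming the hardness of Learning with Errors, we reduce the worst case of this search problem to its average case. Suppose an index with polynomial preprocessing time beats sampling by a polynomial factor, for a random hyperplane and $N$ independent Gaussian points in dimension $N^{\Omega(1)}$. Then *exact* hyperplane search and *exact* nearest neighbor search can be done in time $N^{1-\Omega(1)}D^{O(1)}$ on every $D$-dimensional database, and the Strong Exponential Time Hypothesis is false. The reduction extends to every efficiently samplable database perturbed by Gaussian noise. We apply it to pool-based active learning. Under the same two assumptions, learning a halfspace to angle $\theta$ from a preprocessed Gaussian pool takes time $\theta^{-1}N^{-o(1)}$, although $O(d\log\frac1\theta)$ labels suffice in dimension $d$. With label noise, the time again has the exponent of passive learning.

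## 1 Introduction

A margin-based active learner repeatedly requests the label of a point close to its current hyperplane. In a Gaussian pool, about one point in $1/\epsilon$ lies within distance $\epsilon$ of that hyperplane. A learner that looks for such points by sampling therefore saves labels, but still examines about as many points as a passive learner would.

Jain, Vijayanarasimhan and Grauman [1] proposed to remove this cost by indexing the pool in advance. They formulated the *nearest neighbor to a query hyperplane* (NNQH) problem and gave two hash families for it, as an alternative to random subsampling. Their query exponent is below one when near and far points are separated by a constant angle. It tends to one as the angles shrink, which is what happens in a large pool or with an accurate classifier. This leaves the motivating question open: can *some* index beat sampling? Worst-case lower bounds do not answer it, because a learner's pool is drawn from a distribution.

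We give a negative answer under standard assumptions, for arbitrary data structures. Our main result (Theorem 3.6) turns an index that gains a factor $G$ over sampling on random inputs into one that gains nearly a factor $G$ over exhaustive search on all inputs. The given index may be approximate and may fail on most queries. The resulting one is exact. The reduction assumes only the hardness of Learning with Errors (LWE).

The idea is to encrypt a worst-case database so that the ciphertexts look like Gaussian points and each decryption key looks like a random hyperplane. A solution to the worst-case query becomes one more point near that hyperplane. The index cannot tell it from the points that are near by chance, and so reports it about as often as any of them.

Consequently, unless worst-case search has a polynomial speedup, sampling is essentially optimal at every precision. Indexing then cannot turn the label savings of active learning into comparable savings in time.

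## 2 Related Work

We review search algorithms, lower bounds and active learning, and then credit the tools we use.

**Hyperplane search.** The hash functions of [1] were improved by bilinear hashing [2] and by distance-sensitive hashing [3]. The latter has exponent $(1-\alpha^2)/(1+\alpha^2)$ for separating orthogonal unit vectors from those with inner product at least $\alpha$ in absolute value. Data-dependent methods for approximate orthogonal vectors appear in [4]. All of these need a gap between near and far points. Exact search by point location takes space exponential in the dimension [5].

**Worst-case lower bounds.** The Strong Exponential Time Hypothesis (SETH) rules out polynomial speedups for orthogonal vectors [6] and for point–hyperplane incidence [7]. See [8] for data structure versions. The hard inputs encode Boolean formulas and look nothing like random points. Chazelle [9] proves range searching bounds using random points and slabs, in the semigroup model.

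**Average-case hardness.** Fine-grained reductions to the average case are known for polynomial evaluation and counting [10, 11], and for linear data structure problems over finite fields [12]. For random orthogonal vectors, there are algorithms faster than the known worst-case ones [13], and there is a conjecturally hard planted distribution [14]. Closest in spirit is [15], which uses cryptographic pseudorandomness for algorithms and reductions in linear algebra. We know of no published lower bound for NNQH on Gaussian points that applies to general data structures.

**Margin-based active learning.** Homogeneous halfspaces under the Gaussian distribution can be learned with $O(d\log\frac1\theta)$ labels, against $\Theta(d/\theta)$ passive examples [16]. For noise exponent $\kappa>1$, the dependence on the angle is $\theta^{-(2\kappa-2)}$ against $\theta^{-(2\kappa-1)}$, up to logarithms [16, 17]. These results count labels. We bound the running time after preprocessing.

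**Tools.** Our encoding is a one-key variant of inner-product encryption from LWE [18, 19], with the key hidden by the box argument of [20]. Lifting modular vectors to Gaussians comes from continuous LWE [21, 22]. There, and in hardness results for learning such as [23], the special direction is kept secret. Here it must be handed to the algorithm as the query. We also use isolation by subsampling [24], and the scaling trick that replaces an inequality by a few equalities [25].

## 3 Approach

We work on a randomized word RAM with $O(\log N)$-bit words. All parameters are functions of $N$ that are computable in polynomial time and lie between $N^{-O(1)}$ and $N^{O(1)}$. Guarantees are meant to hold for all large $N$, and $\tilde O,\tilde\Omega$ hide powers of $\log N$.

In the worst-case problem, **exact NNQH**, we preprocess $a_1,\dots,a_N\in\mathbb Z^D$. Given $(b,b_0)\in\mathbb Z^{D+1}$, we must return an $i$ minimizing $|a_i^Tb+b_0|$. All numbers have $O(\log N)$ bits, and for each database and query the answer must be correct with probability at least $2/3$. Taking $b_0$ very negative gives maximum inner product search. Appending $\|a_i\|^2$ to $a_i$ then gives Euclidean nearest neighbor search.

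In the average-case problem, the database is a **$\tau$-smoothed pool** $x_1,\dots,x_N\in\mathbb R^d$. It is obtained by adding independent $\mathcal N(0,\tau^2I)$ noise to base points $v_1,\dots,v_N$. The base points have $O(\log N)$-bit fixed-point coordinates and come from any polynomial-time sampler, with any dependence among them. The **Gaussian pool** has $v_i=0$ and $\tau=1$. The query $w$ is an independent, uniformly random unit vector.

**Definition 3.1.** *An index preprocesses the pool in time $N^{O(1)}$. Given $w$, it runs for at most $T$ steps and lists a set $\mathrm{Out}\subseteq[N]$. It sees its inputs rounded to $O(\log N)$ bits. Put $\eta=\epsilon/\tau$. The yield and the gain of the index at width $\epsilon$ are*

$$Y=\mathbb E\,\big|\{i\in \mathrm{Out}:|w^Tx_i|\le\epsilon\}\big|\qquad\text{and}\qquad \frac{Y}{\eta\,(T+d)}. \tag{1}$$

On a Gaussian pool with $\epsilon\le1$ and $d\le T\le N$, listing $\Theta(T)$ arbitrary points has gain $\Theta(1)$. The gain thus measures the advantage over sampling, and the index is not charged for checking its candidates. On any smoothed pool, a point lies within $\epsilon$ of the hyperplane with probability at most $\eta$, so $Y\le\min(T,\eta N)$. Hence an index with gain at least $G$ satisfies

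$$\eta\le 1/G\qquad\text{and}\qquad G\,(T+d)\le N. \tag{2}$$

Sec. 3.1 states the cryptographic assumption. Secs. 3.2 and 3.3 give the two halves of the encoding, and Sec. 3.4 assembles them. Sec. 3.5 turns active learners into indexes.

### 3.1 Background: Learning with Errors (LWE)

Let $\chi$ be the law of an $\mathcal N(0,n)$ variable rounded to the nearest integer and conditioned to lie in $[-n,n]$. For a secret $s\sim\chi^n$, an LWE sample is $(u,\ s^Tu+e \bmod q)$, where $u$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi$.

**Definition 3.2.** *A dimension $n=n(N)$ is secure if the following holds for every constant $c$, all large $N$, and all primes $q\le N^c$. No circuit of size $N^c$ distinguishes $N$ LWE samples with a common secret from $N$ uniform elements of $\mathbb Z_q^{n+1}$ with advantage $N^{-c}$.*

The *standard LWE assumption* says that $\lceil N^\gamma\rceil$ is secure for every $\gamma>0$. This is polynomial hardness at polynomial modulus. It follows from the worst-case hardness, for quantum circuits, of approximating short lattice vector problems within polynomial factors [26, 27]. The *subexponential LWE assumption* says that $\lceil\log^CN\rceil$ is secure for some constant $C>0$.

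### 3.2 Hiding a Worst-Case Database in Uniform Vectors

We start from the **zero-sum problem**. Its database is $a_1,\dots,a_N\in\mathbb Z^h$, with $O(\log N)$-bit entries. Given $b\in\{0,1\}^h$, the task is to find an $i$ with $a_i^Tb=0$, if there is one.

Choose a prime $q\le N^{O(1)}$ larger than $N^6/\eta$ and than every $\|a_i\|_1$. Set

$$m=n+1+h,\quad \sigma=\lceil\log N\rceil,\quad \Delta=nh,\quad L=2n\Delta,\quad K=4n^3h,\quad E=\lceil 2K\sigma\eta q\rceil .$$

In this section and the next we assume that $n$ is secure, $n,h\le N$, $m<d$, and $7K\sigma\eta\le1$.

**Secrets.** Draw $s_1,\dots,s_h\sim\chi^n$, and draw $s_0$ uniformly from $\{-L,\dots,L\}^n$.

**Points.** Each database vector $a$ carries a flag $f\in\{0,1\}$, which will let us switch it off. To encode it, draw fresh uniform $u\in\mathbb Z_q^n$, $r,r_0\in\mathbb Z_q$ and $e_0\in\{-E,\dots,E\}$, and fresh $e_1,\dots,e_h\sim\chi$. The ciphertext is $c=(u,y_0,y_1,\dots,y_h)\in\mathbb Z_q^m$, where

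$$y_0=s_0^Tu+e_0+fr_0,\qquad y_j=s_j^Tu+e_j+r\,a[j]\quad(1\le j\le h).$$

**Queries.** The key for $b$ is the integer vector $k=(-t,1,b)$, where $t=s_0+\sum_jb[j]s_j$. Direct substitution gives

$$k^Tc\equiv e_0+\sum_{j=1}^hb[j]e_j+r\,a^Tb+fr_0\pmod q. \tag{3}$$

Call a vector a *match* if $f=0$ and $a^Tb=0$. Call the key *good* if $\|t\|_\infty\le L-\Delta$. A good key has $\|k\|_1\le nL+1+h\le K$.

Let $S_k$ be the set of $c\in\mathbb Z_q^m$ for which $k^Tc$ is within $E$ of a multiple of $q$. One coordinate of $k$ equals $1$, so for every key the density of $S_k$ is exactly

$$\mu=(2E+1)/q\le 7K\sigma\eta. \tag{4}$$

**Claim 3.3.** *Fix the database, the flags and $b$. The key is good with probability at least $1/2$. Conditioned on this, no circuit of size $N^{O(1)}$ distinguishes $(k,c_1,\dots,c_N)$ from the following ideal distribution with advantage above $2N^{-3}$. The key has the same law. Given the key, the $c_i$ are independent, uniform on $S_k$ for matches, and uniform on $\mathbb Z_q^m$ otherwise.*

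*Proof.* We have $\|\sum_jb[j]s_j\|_\infty\le\Delta$. So for any $s_1,\dots,s_h$, each good value of $t$ arises from exactly one $s_0$. The key is therefore good with probability

$$\Big(1-\frac{2\Delta}{2L+1}\Big)^n\ge1-\frac{n\Delta}{L}=\frac12.$$

Conditioned on this event, $t$ is uniform on its box and independent of $s_1,\dots,s_h$, which keep their original law.

We eliminate $s_0$ by writing, for each ciphertext,

$$y_0=t^Tu-\sum_{j=1}^hb[j]y_j+z, \tag{5}$$

where $z$ is the right side of (3). We now make two changes.

First, inside $z$, replace $e_0+\sum_jb[j]e_j$ by a fresh uniform $e'\in\{-E,\dots,E\}$. Given $e_1,\dots,e_h$, the original term is uniform on a shift of this interval by at most $\Delta$. Over all ciphertexts, the change costs at most $N\Delta/(2E+1)\le N^{-3}$ in total variation.

Now $s_j$ and $e_j$, for $j\ge1$, enter only through $s_j^Tu+e_j$. Second, for $j=1,\dots,h$ in turn, replace these $N$ values by uniform ones. Given $N$ challenge samples for coordinate $j$, a circuit with the database, flags and $b$ built in can generate everything else, using (5) for $y_0$. By security, each step changes the acceptance probability by at most $N^{-4}$.

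After both changes, $(u,y_1,\dots,y_h)$ is uniform and independent of $z=e'+r\,a^Tb+fr_0$. For a match, $z=e'$. Otherwise $z$ is uniform, because $q$ is prime and $|a^Tb|<q$. Finally, (5) defines a bijection $(u,y_1,\dots,y_h,z)\mapsto c$ under which $k^Tc=z$. This is the ideal distribution. $\square$

### 3.3 Embedding Uniform Vectors as a Smoothed Pool

The index expects real vectors and knows nothing of the modulus. We store each ciphertext in the fractional parts of a point's scaled coordinates.

For $\phi\in\mathbb R/\mathbb Z$, let $\Lambda(\phi)$ be the law of $Z\sim\mathcal N(0,1)$ given $\sigma Z\equiv\phi\pmod1$. It is supported on $(\phi+\mathbb Z)/\sigma$, with weights proportional to $e^{-z^2/2}$.

Sample the base points $v_i$ and a uniformly random $d\times m$ matrix $U$ with orthonormal columns. For each $i$, draw $\xi_i$ uniformly from $[0,1)^m$ and put

$$\phi_i=\frac{c_i+\xi_i}{q}-\frac{\sigma}{\tau}U^Tv_i \pmod 1 .$$

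Draw each coordinate $g_i[j]$ independently from $\Lambda(\phi_i[j])$, and draw $g_i'\sim\mathcal N(0,I_d)$. We define the **lifted** pool and query as

$$x_i=v_i+\tau\big(Ug_i+(I-UU^T)g_i'\big),\qquad w=Uk/\|k\|_2. \tag{6}$$

The pool is built without knowing $k$.

**Claim 3.4.** *Fix a good key $k$.*

*(i) For any ciphertexts, $|w^Tx_i|\le\epsilon$ implies $c_i\in S_k$.*

*(ii) If the $c_i$ are independent and uniform, then $(x_1,\dots,x_N,w)$ is within total variation $N^{-\omega(1)}$ of a $\tau$-smoothed pool with an independent uniform query.*

*Proof.* By construction, $\frac\sigma\tau U^Tx_i=\frac\sigma\tau U^Tv_i+\sigma g_i\equiv(c_i+\xi_i)/q \pmod 1$. Since $k$ is an integer vector,

$$\frac{\sigma\|k\|_2}{\tau}\,w^Tx_i\equiv\frac{k^Tc_i+k^T\xi_i}{q}\pmod1.$$

If $|w^Tx_i|\le\epsilon$, then $k^Tc_i$ is within $q\sigma K\eta+K\le E$ of a multiple of $q$. This proves (i).

For (ii), condition on $U$ and the base points. The $\phi_i$ are independent and uniform on the torus. By Poisson summation, the density of $\sigma Z\bmod1$ differs from $1$ by at most $2\sum_{j\ge1}e^{-2\pi^2\sigma^2j^2}=N^{-\omega(1)}$. So the $g_i$ are jointly within $N^{-\omega(1)}$ of independent standard Gaussians. With exactly Gaussian $g_i$, the noise in (6) is $\mathcal N(0,\tau^2I)$ for every $U$. The pool is then independent of $U$, and $w$ is uniform. $\square$

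**Finite precision.** We carry out (6) with $O(\log N)$-bit numbers. For any constant $c$, enough bits let us couple the computed vectors to within $N^{-c}$ of the exact ones, except with probability $N^{-4}$. The exceptional event covers sampling errors, large Gaussian samples, and ill-conditioning when orthonormalizing $U$.

Each coordinate of $w$ has density at most $\sqrt d$. Since $m<d$, each coordinate of $x_i$ contains a Gaussian term coming from $g_i'$. Except with probability $N^{-4}$ over $U$, all these terms have variance at least a fixed inverse polynomial. For large $c$, the chance that any coordinate lies within $N^{-c}$ of a rounding boundary is thus $O(N^{-4})$. So the index receives identical inputs in the exact and computed experiments, except with probability $N^{-3}$.

### 3.4 Assembling the Reduction

**Lemma 3.5.** *Let $n$ be secure and $n+1+h<d$. Suppose some index on some smoothed pool has gain at least $G\ge1$. Then the zero-sum problem can be solved with polynomial preprocessing time and query time $(N/G)\,\mathrm{poly}(n,h,\log N)$. The algorithm never returns a wrong vector, and it misses an existing solution with probability at most $1/N$.*

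*Proof.* If $G<7K\sigma$ or $\max(n,h)>N$, exhaustive search meets the bound. Otherwise (2) gives $7K\sigma\eta\le1$, and the previous two sections apply. Put

$$p=\frac{G\,(T+d)}{14K\sigma N}.$$

Then $1/N\le p\le1$, where the upper bound uses (2).

One *trial* is prepared as follows.

1. Permute the database at random.
2. Draw $\ell$ uniformly from $\{1,\dots,\lceil\log_2N\rceil+1\}$. Give each vector flag $0$ independently with probability $2^{-\ell}$, and flag $1$ otherwise.
3. Encode the vectors with fresh secrets, lift them, and build the index on the lifted pool.

Given $b$, the trial computes $k$ and $w$, queries the index, and tests $a_i^Tb=0$ for each $i\in\mathrm{Out}$. This takes $\tilde O((T+d)m)$ steps.

Suppose $b$ has $z\ge1$ solutions. When $\ell=\lceil\log_2z\rceil+1$, there is exactly one match with probability $z2^{-\ell}(1-2^{-\ell})^{z-1}\ge1/8$. So with probability $\Omega(1/\log N)$ the match is unique and the key is good. Condition on this. The position of the match is uniform in $[N]$.

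Let $P_0$ be the experiment with a good key and independent uniform ciphertexts. Let $P_i$ be the ideal experiment of Claim 3.3 with its only match at position $i$. Then $P_i$ is $P_0$ conditioned on the event $c_i\in S_k$, which has probability $\mu$ for every key. By Claim 3.4(i),

$$P_i[i\in\mathrm{Out}]=\frac{P_0[i\in\mathrm{Out},\ c_i\in S_k]}{\mu}\ \ge\ \frac{P_0[i\in\mathrm{Out},\ |w^Tx_i|\le\epsilon]}{\mu}.$$

By Claim 3.4(ii), the last numerators sum to at least $Y-N^{-\omega(1)}$. This is at least $Y/2$, because $Y\ge\eta\ge N^{-O(1)}$. Using (1) and (4),

$$\frac1N\sum_iP_i[i\in\mathrm{Out}]\ \ge\ \frac{Y}{2N\mu}\ \ge\ p. \tag{7}$$

Lifting, preprocessing and querying together form a polynomial-time test of $(k,c_1,\dots,c_N)$. By Claim 3.3, the real trial therefore reports the match with conditional probability at least $p-O(N^{-3})\ge p/2$.

Hence $O(p^{-1}\log^2N)$ independent trials fail together with probability at most $1/N$. Their total query time is $\tilde O(Km\,N/G)$, and their preprocessing time is polynomial. $\square$

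The width $\epsilon$ cancels in (7). A wider slab hides the match among more points, but an index of the same gain must return proportionally more of them.

**Theorem 3.6 (main theorem).** *Let $n$ be secure. Suppose that, for some smoothed pool in dimension $d$ and some width $\epsilon$, an index has gain at least $G\ge1$. Then exact NNQH on arbitrary databases can be solved with polynomial preprocessing time and query time*

$$\frac NG\cdot\mathrm{poly}(n,D,\log N),$$

*in every dimension $D$ with $n+C_0D\log N\le d$. The constant $C_0$ depends only on the constant in the $O(\log N)$ bit length of the input numbers.*

*Proof.* By binary search on $R$, it suffices to find a point satisfying both

$$R+b_0+a^Tb\ge0\qquad\text{and}\qquad R-b_0-a^Tb\ge0. \tag{8}$$

Choose $\beta=O(\log N)$ so that $2^\beta$ exceeds the absolute values of all coordinates and of all coefficients in (8), and also exceeds $2D_1$, where $D_1=2\beta(D+1)$. Every integer of absolute value below $2^\beta$ is a subset sum of the entries of

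$$\lambda=(1,-1,2,-2,\dots,2^{\beta-1},-2^{\beta-1}).$$

Let $\hat a=(a,1)\otimes\lambda\in\mathbb Z^{D_1}$. The left sides of (8) equal $\hat a^T\hat b$ and $\hat a^T\hat b'$, for $0/1$ vectors $\hat b,\hat b'$ that depend only on the query and $R$.

Write $S=\hat a^T\hat b$ and $S_l=\lfloor\hat a/2^l\rfloor^T\hat b$, with the floor taken entrywise. Then $S/2^l-D_1\le S_l\le S/2^l$. We claim that

$$S\ge0\iff S_l=z\ \text{ for some } l\in\{0,\dots,2\beta\},\ z\in\{0,\dots,2D_1\}.$$

Indeed, $S_l\ge0$ implies $S\ge0$. If $0\le S\le2D_1$, take $l=0$. If $S>2D_1$, take $l$ with $D_1<S/2^l\le2D_1$. Here $l\le2\beta$, because $S<D_12^{2\beta}$.

Define $S'_{l'}$ in the same way from $\hat b'$. Then (8) holds exactly when $S_l-z=0$ and $S'_{l'}-z'=0$ for some $(l,l',z,z')$. With $W=2^{3\beta+1}>|S_l-z|$, these two equations are equivalent to $(S_l-z)+W(S'_{l'}-z')=0$. This last expression is the inner product of

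$$\big(\lfloor\hat a/2^l\rfloor,\ \lambda,\ W\lfloor\hat a/2^{l'}\rfloor,\ W\lambda\big)$$

with a $0/1$ vector determined by $\hat b,z,\hat b',z'$. It is a zero-sum query of dimension $h=O(D\log N)$.

Build the structure of Lemma 3.5 for each pair $(l,l')$. Each step of the binary search makes $O(\beta^2D_1^2)$ queries. Errors are one-sided, so a step is correct as soon as one designated query succeeds. A union bound along the correct search path bounds the failure probability by $O(\log N/N)$. $\square$

### 3.5 Application to Large-Scale Active Learning

An active learner need not use the margin criterion, or make hyperplane queries at all. We show that it must nevertheless act as an index.

The learner first preprocesses an unlabeled Gaussian pool in polynomial time. Each point then receives one label $y\in\{\pm1\}$, independently, with

$$\mathbb E[y\mid x]=\psi(x)\,\mathrm{sign}(w_*^Tx)$$

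for an unknown unit vector $w_*$. In the *noise-free* case, $\psi\equiv1$ and we set $\kappa=1$. Under *noise of exponent* $\kappa$, a rational constant at least $1$, the unknown function $\psi$ satisfies $\frac12\min(1,|w_*^Tx|)^{\kappa-1}\le\psi(x)\le1$. This is a geometric form of Tsybakov's condition.

The learner adaptively requests labels of pool points and outputs a vector. Each request is charged $d$ steps, the cost of presenting the example. For $\theta\le1$, the learner is *$\theta$-accurate* if, for every admissible $(w_*,\psi)$, its output is within angle $\theta$ of $w_*$ with probability at least $0.9$.

**Claim 3.7.** *A $\theta$-accurate learner that runs for $T$ steps after preprocessing gives an index on the Gaussian pool with gain $\tilde\Omega(\theta^{-(2\kappa-1)}/T)$ at width $\epsilon=3\theta\log N$.*

*Proof.* Given the query $w$, draw $w'$ uniformly among the unit vectors at angle $3\theta$ from $w$. In the noisy case, set

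$$\psi(x)=\tfrac12\min\big(1,\max(|w^Tx|,|w'^Tx|)\big)^{\kappa-1},$$

which is admissible for both targets. Run the learner with target $w$, generating labels on demand, and report the points it asks about. This takes $\tilde O(T)$ steps. With sufficiently many $O(\log N)$ bits, rounding changes the simulation with probability at most $N^{-2}$, and the yield by at most $1/N$.

Let $\mathcal E$ be the event that $|(w-w')^Tx_i|\le\epsilon$ for all $i$. Gaussian tails give $\Pr[\mathcal E]=1-o(1)$. Call $x_i$ *disputed* if $w^Tx_i$ and $w'^Tx_i$ differ in sign. On $\mathcal E$, a disputed point is within $\epsilon$ of both hyperplanes.

Fix the pool, $w$ and $w'$. Let $P$ and $P'$ be the laws of the learner's coins and transcript under targets $w$ and $w'$. Let $V$ be the expected number of distinct disputed points requested under $P$. Then $Y\ge\mathbb E[V\mathbf 1_{\mathcal E}]$. No output is within angle $\theta$ of both targets, so

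$$\mathbb E[\mathrm{TV}(P,P')\mathbf 1_{\mathcal E}]\ge0.8-o(1)\ge0.7.$$

Without noise, the two runs agree until a disputed point is requested. Thus $\mathrm{TV}(P,P')\le V$, and $Y\ge0.7$.

With noise, the label laws differ only at disputed points. On $\mathcal E$, each such label contributes relative entropy $\psi\log\frac{1+\psi}{1-\psi}\le3\psi^2\le\epsilon^{2\kappa-2}$. The chain rule gives $\mathrm{KL}(P\|P')\le\epsilon^{2\kappa-2}V$ on $\mathcal E$. Pinsker's and Jensen's inequalities then give $\epsilon^{2\kappa-2}Y\ge2(0.7)^2$.

In both cases $Y=\Omega(\epsilon^{2-2\kappa})$, and (1) gives the claim. $\square$

## 4 Results

We now derive the consequences of the reduction.

**Equivalence of average and worst case.** The first consequence needs no assumption beyond LWE.

**Theorem 4.1.** *Under the standard LWE assumption, the following are equivalent.*

*(a) Some index has gain $N^{\Omega(1)}$ on some smoothed pool of dimension $N^{\Omega(1)}$.*

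*(b) Some index has gain $N^{\Omega(1)}$ on a Gaussian pool of dimension $N^{\Omega(1)}$.*

*(c) Exact NNQH can be solved with polynomial preprocessing time and query time $N^{1-\Omega(1)}D^{O(1)}$.*

*Proof.* Clearly (b) implies (a). Assume (a), with gain $N^\delta$. Take $n=\lceil N^\gamma\rceil$ for a small constant $\gamma>0$. For $D\le N^\gamma$, Theorem 3.6 gives query time $N^{1-\delta/2}$. For larger $D$, exhaustive search takes time $O(ND)=D^{O(1)}$. This proves (c).

Assume (c), and let $d=\lceil N^\gamma\rceil$ for a small $\gamma>0$. Round the Gaussian pool and the query to multiples of $N^{-2}$, and rescale to integers. With probability $1-o(1)$, rounding moves each $w^Tx_i$ by at most $1/N$. With probability at least $1/2$, some point has $|w^Tx_i|\le1/N$. The exact structure thus has yield $\Omega(1)$ at width $3/N$, and its gain is $N^{\Omega(1)}$. $\square$

**Optimality of sampling.** We say that we are in the *hard regime* if either of the following holds.

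- $d=N^{\Omega(1)}$, the standard LWE assumption holds, and (c) is false.
- $d=\Omega(\log^{C+5}N)$, the subexponential LWE assumption holds with constant $C$, and SETH holds for randomized algorithms.

We use SETH only through the following consequence [6]. For no $\delta>0$ can one decide in randomized time $O(M^{2-\delta})$ whether two lists of $M$ vectors in $\{0,1\}^{\lceil\log^2M\rceil}$ contain an orthogonal pair.

**Theorem 4.2.** *In the hard regime, no index on any smoothed pool has gain $N^\delta$, for any constant $\delta>0$. Moreover, SETH implies that (c) is false.*

*Proof.* The first case of the hard regime is Theorem 4.1. In the second case, an index with gain $N^\delta$ and Theorem 3.6 would solve exact NNQH for $D\le\log^3N$, with preprocessing time $N^{c}$ and query time $N^{1-\delta'}$ for some constants $c,\delta'>0$. Statement (c) gives such a structure as well.

Given two lists of size $M$, put $N=\lceil M^{1/(c+1)}\rceil$. Split the first list into groups of $N$, preprocess each group, and query each group with every vector of the second list. This detects an orthogonal pair with probability at least $2/3$, and reported pairs can be verified. The time is $O(MN^{c-1}+M^2N^{-\delta'})=M^{2-\Omega(1)}$, contradicting SETH. $\square$

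**Search and learning on Gaussian pools.** Below, "requires time $BN^{-o(1)}$" means that for no constant $\delta>0$ does an algorithm with polynomial preprocessing time achieve $T+d\le BN^{-\delta}$ for all large $N$.

**Corollary 4.3.** *In the hard regime, on a Gaussian pool:*

*(i) Finding a point within $\epsilon$ of a random hyperplane, with constant probability, requires time $\epsilon^{-1}N^{-o(1)}$.*

*(ii) Finding one of the $R$ points nearest to a random hyperplane, with probability $2/3$, requires time $(N/R)N^{-o(1)}$.*

*(iii) $\theta$-accurate active learning requires time $\theta^{-1}N^{-o(1)}$ without noise, and $\theta^{-(2\kappa-1)}N^{-o(1)}$ under noise of exponent $\kappa$.*

*Proof.* In (i) the yield is $\Omega(1)$, so Theorem 4.2 applies. In (ii) we may assume $R=o(N)$, since $T+d\le (N/R)N^{-\delta}$ forces it. By Chebyshev's inequality, with probability $0.9$ at least $R$ points lie within $O(R/N)$ of the hyperplane, so (i) applies. Part (iii) follows from Claim 3.7 and Theorem 4.2. $\square$

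Sampling matches (i) and (ii), up to $N^{o(1)}$ and the cost $d$ of evaluating a candidate. In the noise-free case of (iii), labeling $O(d/\theta)$ random points and solving a linear program matches the dependence on $\theta$. In the noisy case, $2\kappa-1$ is the exponent of passive sample complexity.

**An unconditional bound for hash tables.** For data-independent hashing, which includes both families of [1], no assumption is needed and the dimension can be much smaller. The argument bounds volumes of intersections of slabs, in the spirit of [9].

**Claim 4.4.** *Let $d\ge8$, $s=2\lfloor d/8\rfloor$ and $\epsilon\le1$. Fix $l$ partitions of $\mathbb R^d$ into measurable buckets and a rule that selects buckets given $w$, all independently of the Gaussian pool. Let $B$ be the expected number of selected buckets plus the expected number of entries in them. Then reporting those entries has yield*

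$$Y\le2\epsilon\,(B+1)\,(lN^3/\epsilon^3)^{1/s}.$$

*Proof.* Put $\alpha=\epsilon/N$. For a bucket $A$ of Gaussian measure at least $\alpha$, let $F_A(w)=\Pr[|w^Tx|\le\epsilon\mid x\in A]$. Draw $z_1,\dots,z_s$ independently from the Gaussian conditioned on $A$. Let $H_j$ be the distance from $z_j$ to the span of its predecessors.

The projection of $w$ onto the span of the $z_j$ has density at most $(d/2\pi)^{s/2}$. In that span, the constraints $|w^Tz_j|\le\epsilon$ cut out volume $(2\epsilon)^s/\prod_jH_j$. Hence

$$\mathbb E_wF_A^s\le(2\epsilon)^s(d/2\pi)^{s/2}\ \mathbb E\prod_jH_j^{-1}.$$

For an unconditioned Gaussian $z_j$, the variable $H_j^2$ is chi-squared with $r=d-j+1$ degrees of freedom. So $\mathbb EH_j^{-s}=1/((r-2)(r-4)\cdots(r-s))\le(2/d)^{s/2}$. Conditioning on $A$ multiplies this by at most $1/\alpha$. By Jensen's inequality, $\mathbb E[H_j^{-1}\mid z_1,\dots,z_{j-1}]\le\alpha^{-1/s}\sqrt{2/d}$. Therefore $\mathbb E_wF_A^s\le(2\epsilon)^s/\alpha$.

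There are at most $l/\alpha$ such buckets. By Markov's inequality, with probability at least $1-\alpha$ all of them satisfy $F_A(w)\le2\epsilon(l/\alpha^3)^{1/s}$. The remaining queries contribute at most $\alpha N=\epsilon$ to the yield. Each selected bucket of measure below $\alpha$ contributes at most $\epsilon$. Summing these contributions gives the bound. $\square$

With polynomially many tables, the advantage over sampling is thus $N^{O(1/d)}$. It is subpolynomial whenever $d\to\infty$, and constant once $d=\Omega(\log N)$.

**Conclusions.** Under LWE, beating random sampling by a polynomial factor on random hyperplane queries is equivalent to beating exhaustive search by a polynomial factor in the worst case. If the latter is impossible, active learning on a Gaussian pool has the running-time exponent of passive sample complexity as a lower bound. These results are asymptotic, and so are consistent with the speedups measured in [1]. They also allow an index to exploit structure in the data at scales above the noise level $\tau$. The reduction does not cover queries answered in large batches, or general data structures in dimensions between $\omega(1)$ and polylogarithmic.
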